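# Generalized empirical principal curves under persistent clutter: two sharp thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Delattre and Fischer proved that minimizers of $\frac1n\sum_i V(d(X_i,\mathrm{Im}f))$ under a selected length constraint recover the image of a curve when the noise vanishes. We determine when such principal curves remain consistent if a fixed proportion $\eta$ of the sample is replaced by clutter with a bounded, compactly supported density.

Consider the simple closed curves of $\mathbb R^d$, $d\ge2$, whose unit tangent has modulus of continuity $O(\omega)$. Set $k=1$ if the principal curves have free endpoints and $k=2$ if they are closed. The deciding condition is $\omega(r)^k=O(V(r\omega(r)))$ as $r\to0$.

If it fails, we construct a curve of the class such that, for every $\eta>0$, uniform clutter keeps the principal curves of all lengths away from it in Hausdorff distance. If it holds, a suitably tuned length penalty recovers every curve of the class, and its length, for small $\eta$. When $V$ is bounded and suitably rescaled, every $\eta<1$ is then allowed. For $V(x)=x^p$ and $C^{1,\alpha}$ curves, the condition reads $p\le k\alpha/(1+\alpha)$.

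## 1 Introduction

### 1.1 Preliminary picture of the results

Delattre and Fischer (2019) estimate the image of a curve $g$ from observations $X_i^n=g(U_i^n)+\varepsilon_i^n$. Their estimator is a generalized empirical principal curve, that is, a minimizer of
$$\Delta_n(f)=\frac1n\sum_{i=1}^nV\big(d(X_i^n,\mathrm{Im}f)\big)$$
among curves of length at most $L$. They prove Hausdorff consistency for a data-driven $L$ when $\frac1n\sum_iV(|\varepsilon_i^n|)\to0$ in probability. General functions $V$, such as $x/(1+x)$, are introduced there with robustness in view. Since the noise disappears, however, their conclusion is the same for all $V$.

We ask how far the small-noise assumption can be relaxed. We replace a fixed proportion of the observations by diffuse clutter and find exactly which $V$ withstand it on each smoothness class of simple closed curves. The table shows when all such curves of class $C^{1,\alpha}$, $0<\alpha\le1$, are recovered under a small enough positive proportion of clutter. In every other case, there is a curve on which all choices of the length fail.

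| Distortion | Principal curves with free endpoints | Closed principal curves |
|---|---|---|
| $x^p$ | $p\le\alpha/(1+\alpha)$ | $p\le2\alpha/(1+\alpha)$ |
| $x/(1+x)$ | never | $\alpha=1$ |
| $x^2$ | never | never |

### 1.2 Related work

Clutter is a standard model in filament and manifold estimation. Genovese et al. (2012a,b) and Aamari and Levrard (2018) obtain rates in this model for shapes of positive reach, by other methods. Our lower bound concerns principal curves and does not apply to all estimators.

Principal curves go back to Hastie and Stuetzle (1989), and their length-constrained version to Kégl et al. (2000). Kirov and Slepčev (2017) quantify the bias of length-penalized curves for the squared distance. Warren et al. (2025) prove consistency in metric spaces when the data concentrate on the curve and the penalty tends to zero. We know of no earlier consistency theorem for these curves under non-vanishing contamination.

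The closest results concern linear subspaces. Lerman and Zhang (2011, 2014) show that minimizing the sum of $p$th powers of distances recovers subspaces exactly among outliers, under suitable conditions, when $p\le1$. With several subspaces, it generically fails when $p>1$. Their competitors form a finite-dimensional family, so smoothness plays no role. Exact recovery of smooth sets by an $L^1$ fit with a perimeter penalty is due to Chan and Esedoğlu (2005). Our critical smoothness $1+\alpha=2/(2-p)$ for closed curves is the exponent known for the energy $\int|\nabla u|^2+|u|^p$ (Phillips, 1983).

Two ideas in the proofs are borrowed. Bounding a length from below by integrating a vector field is the classical calibration argument. Saving length in one place to add a small piece elsewhere is standard in the average-distance problem (Buttazzo et al., 2002; Buttazzo and Stepanov, 2003).

### 1.3 Origin of the two thresholds

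The following heuristic guides the proofs. An arc of length $r$ may turn by $\theta=\omega(r)$, and it is then flat up to $h=r\theta$. Pushing it outward by $h$ brings a wedge of clutter of angle $\theta$ closer by $h$, for a gain of order $\eta h\theta$.

The length spent must be saved elsewhere. A closed curve can flatten another such arc, at a cost $rV(h)$. A curve with free endpoints can grow a spike of length $h$ and open a gap, at the smaller cost $hV(h)$. These costs outweigh the gain when $\theta^2\lesssim V(h)$ and $\theta\lesssim V(h)$, respectively. The main difficulty is to show that no other competitor does better.

### 1.4 Organization of the paper

Section 2 sets out the model and Section 3 the results. Section 4 contains the geometric tools. Section 5 builds the counterexamples, and Section 6 proves the matching consistency theorem. Two routine lemmas and a complementary proposition are proved in the Appendix.

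## 2 Definitions and notation

### 2.1 Notation

Throughout, $d\ge2$. A curve is a rectifiable continuous map $f:[0,1]\to\mathbb R^d$, with length $\mathscr L(f)$. Let $\mathcal C_1$ be the set of all curves and $\mathcal C_2$ the set of closed ones. We write $E^t=\{x:d(x,E)\le t\}$, $d_H$ for the Hausdorff distance, $\mathcal H^1$ for the one-dimensional Hausdorff measure, and vol for the Lebesgue measure on $\mathbb R^d$. The abbreviation "w.h.p." means on events whose probability tends to 1.

As in Delattre and Fischer (2019), $V:[0,\infty)\to[0,\infty)$ is lower semi-continuous, strictly increasing and continuous at 0, with $V(0)=0$ and
$$V(x+y)\le C_V\,(V(x)+V(y)).$$
In particular, $V$ is doubling. For $b>0$, put $V_b(x)=V(x/b)$.

A *modulus* is a continuous, concave, strictly increasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$. The ratio $r/\omega(r)$ is then nondecreasing. For $k\in\{1,2\}$, consider the condition
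$$\omega(r)^k=O\big(V(r\omega(r))\big)\quad\text{as }r\to0.\tag{$H_k$}$$
It is unchanged when $\omega$ is multiplied by a constant or $V$ is replaced by $V_b$. Moreover, $(H_1)$ implies $(H_2)$.

### 2.2 Description of the model

Let $g$ be a constant-speed curve with image $\Gamma$ and length $\ell=\mathcal H^1(\Gamma)>0$, and let $\gamma(s)=g(s/\ell)$. If $g$ is closed, we view $\gamma$ as a map on $\mathbb T=\mathbb R/\ell\mathbb Z$. We write $g\in\mathcal G_\omega$ if $g$ is closed, $\gamma$ is injective and $C^1$ on $\mathbb T$, and $|\gamma'(s)-\gamma'(s')|\le M\omega(|s-s'|)$ for some $M$.

The observations are
$$X_i^n=\begin{cases}g(U_i^n)+\varepsilon_i^n&\text{if }\chi_i=0,\\ Z_i&\text{if }\chi_i=1,\end{cases}\qquad i=1,\dots,n.\tag{2.1}$$
The variables $U_i^n,\chi_i,Z_i$ are independent, with the following laws.

- The law of $U_i^n$ dominates $c$ times the Lebesgue measure on $[0,1]$, where $c>0$. The design is called *uniform* if all $U_i^n$ are uniform.
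- The $\chi_i$ are Bernoulli with parameter $\eta\in[0,1)$.
- The $Z_i$ have a common law $Q$ with a bounded, compactly supported density.

The $\varepsilon_i^n$ are arbitrary, subject to $\frac1n\sum_iV(|\varepsilon_i^n|)\to0$ in probability. The case $\eta=0$ is the model of Delattre and Fischer. We fix $R\ge1$ such that the closed ball $B(0,R)$ contains $\Gamma$ and the support of $Q$.

A *principal curve of type $k$ and length $L$*, denoted $\hat f^{(k)}_{n,L}$, is any constant-speed minimizer of $\Delta_n$ over $\{f\in\mathcal C_k:\mathscr L(f)\le L\}$. The minimum is denoted $G_n^{(k)}(L)$. Minimizers exist by Ascoli's theorem and lower semi-continuity. We also set
$$m(f)=\max_{y\in\Gamma}d(y,\mathrm{Im}f),\qquad J(f)=\int_0^\ell V\big(d(\gamma(s),\mathrm{Im}f)\big)\,ds,$$
$$\Delta(f)=\frac{(1-\eta)c}{\ell}J(f)+\eta\int V\big(d(x,\mathrm{Im}f)\big)\,dQ(x).$$

**Lemma 2.1.** *For every curve $f$ and $\zeta>0$, there is $\delta>0$ such that, w.h.p.:*

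(a) *$\Delta_n(\tilde f)\ge\Delta(f)-\zeta$ for all $\tilde f$ with $d_H(\mathrm{Im}\tilde f,\mathrm{Im}f)\le\delta$;*

(b) *$\Delta_n(\tilde f)\le\Delta(g)+\zeta$ for all $\tilde f$ with $m(\tilde f)\le\delta$;*

(c) *if the design is uniform, $\Delta_n(f)\le C_VJ(f)/\ell+\eta\int V(d(x,\mathrm{Im}f))\,dQ(x)+\zeta$.*

## 3 Main results

**Theorem 3.1 (lower bound).** *Let $k\in\{1,2\}$ and assume that $(H_k)$ fails. There is a plane curve $g\in\mathcal G_\omega$, contained in $B(0,3)$, with the following property. In Model (2.1), with uniform design, $Q$ uniform on $B(0,4)$ and any $\eta\in(0,1)$, there is $\delta>0$ such that, w.h.p.,*
$$d_H\big(\mathrm{Im}\hat f^{(k)}_{n,L},\Gamma\big)\ge\delta\quad\text{for all }L\ge0\text{ and all minimizers }\hat f^{(k)}_{n,L}.\tag{3.1}$$
*If $k=1$, or if $\omega(r)/r\to\infty$ as $r\to0$, the same curve $g$ has this property for every $V_b$, $b>0$.*

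**Theorem 3.2 (consistency).** *Let $k\in\{1,2\}$, assume $(H_k)$, and fix $g\in\mathcal G_\omega$, $c$ and $Q$. There are constants $\kappa_1,\kappa_2>0$, independent of $\eta$, such that the following holds in Model (2.1) whenever $\beta>0$ and*
$$\kappa_1\eta\le\beta\le\kappa_2(1-\eta).\tag{3.2}$$
*Let $a_n>0$ tend to 0, and let*
$$\hat L_n\in\operatorname*{arg\,min}_{L\in a_n\mathbb N}\big[G_n^{(2)}(L)+\beta L\big].$$
*Then $\hat L_n\to\ell$ in probability. For any lengths $L_n\to\ell$ in probability, in particular for $L_n=\hat L_n$,*
$$d_H\big(\mathrm{Im}\hat f^{(k)}_{n,L_n},\Gamma\big)\to0\quad\text{in probability}.$$
*If $V$ is bounded and is replaced by $V_b$ with $b\le1$, one may keep $\kappa_2$ fixed and let $\kappa_1\to0$ as $b\to0$.*

Theorem 3.1 covers every rule for selecting the length, including that of Delattre and Fischer and any rule that knows $g$. Theorem 3.2 uses a linear penalty instead of their rule. It needs no upper bound on $\ell$, and it recovers $\ell$, which their theorem does not guarantee. The admissible values of $\beta$ and $b$ do depend on $g$, $c$ and $Q$.

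For bounded concave $V$, the two theorems give an all-or-nothing alternative. Indeed, $V(x)\ge V(1)x$ on $[0,1]$, so $(H_2)$ can fail only if $\omega(r)/r\to\infty$. Hence either each curve of $\mathcal G_\omega$ withstands every $\eta<1$ after rescaling $V$, or one curve withstands no $\eta>0$ at any scale.

Every simple closed $C^1$ curve is covered by some $V$. Take a bounded modulus $\omega$ for its tangent and define $V(r\omega(r))=\omega(r)$; then $V(2x)\le2V(x)$ and $(H_1)$ holds. No single $V$ covers all these curves, since $(H_2)$ fails for any modulus with $\omega\ge V^{1/4}$ near 0.

The next proposition explains why we consider closed $g$. It also shows that, for the penalized rule and power distortions, the smoothness requirement is necessary curve by curve.

**Proposition 3.3.** *Let the design be uniform.*

(a) *If $g$ is an injective $C^1$ arc, there is a ball such that, for $Q$ uniform on it, (3.1) holds with $k=1$, for every $V$ and $\eta\in(0,1)$, with some $\delta>0$.*

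(b) *Let $V(x)=x^p$ with $0<p\le1$, let $g$ be closed, and fix $\beta>0$ and $Q$. If $d_H(\mathrm{Im}\hat f^{(2)}_{n,\hat L_n},\Gamma)\to0$ in probability for arbitrarily small values of $\eta$, then $\gamma'$ is Hölder continuous with exponent $p/(2-p)$.*

## 4 Volumes of tubes and a stability inequality for the length

For compact sets $E$ and $F$, the gain of the clutter when $E$ is replaced by $F$ is
$$D(E,F)=\int\big[V(d(x,E))-V(d(x,F))\big]_+\,dQ(x).$$
Since $V$ is left-continuous, $V(x)=\nu([0,x))$ for a measure $\nu$. For $E\subset B(0,R)$, Fubini's theorem gives
$$D(E,F)=\int_{[0,2R)}Q(F^t\setminus E^t)\,\nu(dt).\tag{4.1}$$

**Lemma 4.1.** *Let $0<h\le r\le1$, and let $S\subset S'$ be concentric segments of lengths $2r$ and $4r$. If $S'\subset E^h$, then for $0\le t\le2R$,*
$$\mathrm{vol}(S^{t+h}\setminus E^t)\le C(d,R)\,\big(hr+th^2/r\big).$$

*Proof.* If $t\le2h$, use $\mathrm{vol}(S^{3h})\le Crh^{d-1}$. Otherwise, every $x\in S^{t+h}\setminus E^t$ satisfies
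$$t-h<d(x,S')\le d(x,S)\le t+h.$$
Let $u$ be the coordinate of $x$ along $S$, measured from the center. If $|u|\ge2r$, then
$$r(2|u|-3r)=d(x,S)^2-d(x,S')^2\le4th.$$
So in all cases $|u|\le w:=2r+2th/r$. The surface $\{d(\cdot,S)=\varrho\}$ consists of a cylinder and two hemispheres, and its part in $\{|u|\le w\}$ has area at most $C_dw\varrho^{d-2}$. Integrate over $\varrho\in(t-h,t+h]$. ∎

**Lemma 4.2.** *Let $f_j$ be curves with $m(f_j)\to0$. Then $\liminf\mathscr L(f_j)\ge\ell$. Suppose further that $g\in\mathcal G_\omega$ and $\mathscr L(f_j)\to\ell$. Then the constant-speed parameterizations of $f_j$ on $[0,\ell]$ converge uniformly, along a subsequence, to a map $t\mapsto\gamma(s_0\pm t)$.*

The next result is the key to Theorem 3.2. It does not involve $V$. It says that each departure from $\Gamma$ either wastes length or leaves an arc of $\Gamma$ uncovered. Set $K=10^4$.

**Proposition 4.3.** *Let $g\in\mathcal G_\omega$, with constant $M=1$, and let $r_*>0$. There is $\delta>0$ with the following property. For every closed curve $f$, with image $F$, such that $\mathscr L(f)\le\ell+\delta$ and $m(f)\le\delta$, there are at most countably many disjoint arcs $I_j=[s_j-r_j,s_j+r_j]\subset\mathbb T$, with $0<r_j\le r_*$, for which (i) and (ii) hold. Here $\theta_j=\omega(r_j)$ and $h_j=r_j\theta_j$.*

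(i) *Every point of $F\setminus\Gamma$ is within $4Kh_j$ of $\gamma([s_j-5r_j,s_j+5r_j])$ for some $j$.*

(ii) *Let $\mathcal B$ be the set of $j$ such that $d(\gamma(s),F)\ge h_j$ whenever $|s-s_j|\le r_j/4$. Let $\mathcal S$ be the set of $j$ such that $d(\gamma(s_j),F)<h_j$. Then*
$$\sum_jh_j\theta_j+\sum_{j\in\mathcal S}h_j\le4\big(\mathscr L(f)-\ell\big)+K^2\sum_{j\in\mathcal B}h_j\theta_j.$$

*Proof.* **Coordinates.** Choose a smooth unit vector field $\mathbf u$ on $\mathbb T$ with $|\mathbf u-\gamma'|\le1/100$. By the inverse function theorem, each $z$ near $\Gamma$ can be written uniquely as $\gamma(\pi(z))+v$, with $v$ small and orthogonal to $\mathbf u(\pi(z))$, and $\pi$ is $C^1$. On $\Gamma$, its gradient is $\mathbf u/\langle\mathbf u,\gamma'\rangle$. Hence, close enough to $\Gamma$,
$$|\nabla\pi(z)-\gamma'(\pi(z))|\le1/20,$$
and $|\pi(z)-s|\le2|z-\gamma(s)|$ whenever $|z-\gamma(s)|$ is small.

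By Lemma 4.2, for small $\delta$ we may parameterize $f$ as a Lipschitz map on $\mathbb T$ that is as close to $\gamma$ as we wish. Then $\sigma=\pi\circ f$ has degree one, so that
$$\int_{\mathbb T}\varphi(\sigma)\,\sigma'\,dt=\int_{\mathbb T}\varphi\,ds\quad\text{for bounded Borel }\varphi.\tag{4.2}$$
Put $v=f-\gamma\circ\sigma$ and define $r(t)\ge0$ by $|v(t)|=Kr(t)\omega(r(t))$. We may assume $r(t)\le\min(r_*,\ell/100)$ and $K\omega(r(t))\le1/100$.

**Choice of the arcs.** Define the 1-Lipschitz function
$$\rho(s)=\max_t\big(r(t)-|s-\sigma(t)|\big)_+.$$
Then $\rho(\sigma(t))\ge r(t)$. Call $t$ a *peak* if $\rho(\sigma(t))=r(t)>0$. If $\rho(s)>0$, any $t$ attaining the maximum is a peak, because $\rho(\sigma(t))\le\rho(s)+|s-\sigma(t)|=r(t)$.

Apply Vitali's covering lemma to the arcs with center $\sigma(t)$ and radius $r(t)$, where $t$ is a peak. It gives disjoint arcs $I_j$, with $s_j=\sigma(t_j)$ and $r_j=r(t_j)$, such that each peak arc meets some $I_j$ of at least half its radius. Consequently, whenever $\rho(s)>0$, there is $j$ with $|s-s_j|\le5r_j$ and $\rho(s)\le2r_j$. Taking $s=\sigma(t)$ proves (i). We also obtain
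$$\int_{\mathbb T}\omega(\rho)^2\le40\,\Sigma,\qquad\text{where }\Sigma:=\sum_jh_j\theta_j<\infty.$$
Finally, $\rho\le2r_j$ on $I_j$, since $\rho(s_j)=r_j$.

**Calibration.** Fix $\rho_0>0$ with $K\omega(\rho_0)\le1/100$. Set
$$\tilde\rho=\max(\rho,\rho_0),\qquad\tau(s)=\frac{\gamma(s+\tilde\rho(s))-\gamma(s)}{\tilde\rho(s)}.$$
The vector $\tau(s)$ is an average of $\gamma'$, and, almost everywhere,
$$\tilde\rho\,\tau'=\gamma'(s+\tilde\rho)-\gamma'(s)+\tilde\rho'\,\big(\gamma'(s+\tilde\rho)-\tau\big).$$
Therefore
$$|\tau|\le1,\quad|\tau-\gamma'|\le\omega(\tilde\rho),\quad\langle\tau,\gamma'\rangle\ge1-\tfrac12\omega(\tilde\rho)^2,\quad|\tau'|\le2\omega(\tilde\rho)/\tilde\rho.$$

Define the excess $e=|f'|-\langle f',\tau(\sigma)\rangle\ge0$, and put $\Xi=\int e\,dt$ and $W=\int\omega(\tilde\rho)^2\,ds$. Since $\sigma'=\langle\nabla\pi(f),f'\rangle$ and $|\nabla\pi(f)-\tau(\sigma)|\le1/10$,
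$$e\ge\tfrac9{10}|f'|-\sigma',\qquad\text{hence}\qquad|\sigma'|\le\sigma'+2e.\tag{4.3}$$
Write $f=\gamma\circ\sigma+v$ and integrate by parts. Using (4.2), (4.3) and $|v|\le K\tilde\rho(\sigma)\omega(\tilde\rho(\sigma))$, we get
$$\begin{aligned}\mathscr L(f)-\Xi&=\int\langle\gamma',\tau\rangle\,ds-\int\langle v,(\tau\circ\sigma)'\rangle\,dt\\&\ge\ell-\tfrac12W-2K\int\omega(\tilde\rho(\sigma))^2(\sigma'+2e)\,dt\\&\ge\ell-(2K+\tfrac12)W-\tfrac12\Xi.\end{aligned}$$
Thus
$$\Xi\le2\big(\mathscr L(f)-\ell\big)+200K\Sigma+5K\ell\,\omega(\rho_0)^2.\tag{4.4}$$

**Local excess.** Fix $j$ with $r_j\ge\rho_0$, and let $\Xi_j=\int_{\{\sigma\in I_j\}}e\,dt$. We claim that
$$\Xi_j\ge K^2h_j\theta_j/24\ \text{ if }j\notin\mathcal B,\qquad\Xi_j\ge h_j\ \text{ if }j\in\mathcal S.\tag{4.5}$$
Both bounds are clear if $\Xi_j\ge r_j/2$, so assume $\Xi_j<r_j/2$. By (4.2) and (4.3), the integrals of $|\sigma'|$ and of $|f'|$ over $\{\sigma\in I_j\}$ are then both less than $3r_j$.

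Let $T$ be the component of $\{t:|\sigma(t)-s_j|<r_j\}$ containing $t_j$. The variation of $\sigma$ on $T$ is at least $2r_j$. Another component reaching $|\sigma-s_j|\le r_j/2$ would add at least $r_j$. Hence all $t$ with $|\sigma(t)-s_j|\le r_j/2$ lie in $T$.

Let $j\notin\mathcal B$. There are $s$ and $t'$ with $|s-s_j|\le r_j/4$ and $|f(t')-\gamma(s)|<h_j$. Then $|\sigma(t')-s|\le2h_j\le r_j/4$, so $t'\in T$. If $P$ is the orthogonal projection onto $\gamma'(s_j)^\perp$, then
$$|P(f(t_j)-\gamma(s_j))|\ge0.99Kh_j,\qquad|P(f(t')-\gamma(s_j))|\le2h_j.$$
On $I_j$, we have $|\tau-\gamma'(s_j)|\le3\theta_j$. Moreover, $\big|f'-|f'|\tau(\sigma)\big|^2\le2|f'|e$. So $|Pf'|\le\sqrt{2|f'|e}+3\theta_j|f'|$ on $T$, and the Cauchy–Schwarz inequality yields
$$(0.99K-2)h_j\le\sqrt{6r_j\Xi_j}+9h_j.$$
This gives the first bound in (4.5).

If $j\in\mathcal S$, we may take $s=s_j$. Integrating (4.3) between $t_j$ and $t'$ gives $\Xi_j\ge\frac9{10}(K-1)h_j-2h_j\ge h_j$.

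**Conclusion.** The arcs are disjoint, so $\sum_j\Xi_j\le\Xi$. Sum each bound in (4.5), add the two results, use (4.4), and let $\rho_0\to0$:
$$\frac{K^2}{24}\sum_{j\notin\mathcal B}h_j\theta_j+\sum_{j\in\mathcal S}h_j\le4\big(\mathscr L(f)-\ell\big)+400K\Sigma.$$
Since $K^2/24-400K\ge1$, (ii) follows. ∎

## 5 Proof of Theorem 3.1

### 5.1 Step 1: one competitor rules out all lengths

**Lemma 5.1.** *Let the design be uniform. Suppose that some $f\in\mathcal C_k$, with image $F$, satisfies*
$$\mathscr L(f)<\ell\qquad\text{and}\qquad\eta\big[D(\Gamma,F)-D(F,\Gamma)\big]>C_VJ(f)/\ell.$$
*Then (3.1) holds for some $\delta>0$.*

*Proof.* By Lemma 2.1(c), there is $\zeta>0$ such that $\Delta_n(f)\le\Delta(g)-2\zeta$ w.h.p. By Lemmas 4.2 and 2.1(a), there is $\delta>0$ such that, w.h.p., every curve whose image is within $\delta$ of $\Gamma$ is longer than $f$ and has $\Delta_n\ge\Delta(g)-\zeta$. Whenever such a curve satisfies a length constraint, so does $f$, and $f$ is strictly better. ∎

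### 5.2 Step 2: construction of the curve

Let $M\ge1/\omega(1)$ be a constant, fixed in Step 4. Since $(H_k)$ fails, we can choose $r_j\downarrow0$, with $r_1\le1$, such that $\theta_j=M\omega(r_j)$ and $h_j=r_j\theta_j$ satisfy
$$V(h_j)/\theta_j^k\to0,\qquad\theta_1\le\tfrac1{10},\qquad\theta_{j+1}\le\theta_j/2,\qquad\sqrt{h_j}\le x_j/20,\tag{5.1}$$
where $x_j=2^{-j}$. By concavity, $r_j/\theta_j\le1/(M\omega(1))\le1$, so $r_j\le\sqrt{h_j}$.

Let $\Phi(x)=(1+x)^2/4$ on $[-1,1]$ and $\Phi(x)=x_+$ elsewhere. Let $\Psi(x)=(1-x^2)_+^2$. For $x\in[-1,1]$, define
$$\phi_+(x)=1-\sum_jh_j\Phi\Big(\frac{x-x_j}{r_j}\Big),\qquad\phi_-(x)=-1+\sum_jh_j\Psi\Big(\frac{x-x_j}{r_j}\Big).$$
The graph of $\phi_+$ is concave, with a rounded corner at each $x_j$. The graph of $\phi_-$ is flat, with a dent at each $x_j$.

Join the two graphs by smooth arcs so that, without the dents, the result bounds a convex set $\Omega\subset B(0,3)\cap\mathbb R^2$ and is smooth at the junctions. With the dents, this defines a simple closed curve $g$, whose image $\Gamma$ lies in $\Omega$.

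To check that $g\in\mathcal G_\omega$, consider $x<y$. If $[x,y]$ meets only one interval $[x_j-r_j,x_j+r_j]$, then
$$|\phi_\pm'(x)-\phi_\pm'(y)|\le C\theta_j\min\big(1,(y-x)/r_j\big)\le CM\omega(y-x).$$
If it meets several, let $j$ be the smallest index. Then $y-x\ge r_j$, and the difference is at most $C\sum_{i\ge j}\theta_i\le2CM\omega(y-x)$.

### 5.3 Step 3: the gain at a corner

Fix a large $j$ and drop the index from $r_j,\theta_j,h_j$. The two straight pieces adjacent to the $j$th rounded corner meet, when extended, at
$$z=\big(x_j,\ \phi_+(x_j)+h/4\big).$$
We claim that every compact set $F\ni z$ satisfies
$$D(\Gamma,F)\ge c_1h\theta,\tag{5.2}$$
where $c_1>0$ depends only on $d$ and $V$.

Put $q=\sum_{i>j}\theta_i$. For $a\in[1/4,3/4]$, we have $\min_x(\Phi(x)-ax)=a(1-a)\ge3/16$. So the upper supporting line of $\Omega$ with slope $-(q+a\theta)$ passes at least $3h/16$ below $z$.

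Consider the unit vectors $\mathbf n\in\mathbb R^d$ with $\mathbf n_2\ge1/3$ and $\mathbf n_1/\mathbf n_2\in[q+\theta/4,q+3\theta/4]$. They form a set of spherical measure at least $c_d\theta$, and they satisfy $\langle\mathbf n,z-y\rangle\ge h/16$ for all $y\in\Gamma$. Hence $d(z+\varrho\mathbf n,\Gamma)\ge\varrho+h/16$.

For $t\in[1/2,1)$, the points $z+\varrho\mathbf n$ with $t-h/16<\varrho\le t$ therefore lie in $(F^t\setminus\Gamma^t)\cap B(0,4)$. Since $\nu([1/2,1))>0$, (5.2) follows from (4.1).

### 5.4 Step 4: the competitors

**Case $k=1$.** Let $f$ start at $z$, descend vertically to $\Gamma$, and follow $\Gamma$ over a length $\ell-h$. Its length is $\ell-3h/4$. By (5.1), $J(f)\le hV(h)=o(h\theta)$.

Let $F=\mathrm{Im}f$ and $x\in\Gamma^t\setminus F^t$. A nearest point $y$ of $\Gamma$ to $x$ lies in the omitted open arc. So $x-y$ is normal to $\Gamma$ at $y$, and $t-h<|x-y|\le t$. The omitted arc has length $h$ and curvature at most $\theta/r$. The area formula in normal coordinates gives, for $t\le8$,
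$$\mathrm{vol}(\Gamma^t\setminus F^t)\le Ch^2(1+\theta/r)=Ch\theta(r+\theta).$$
Thus $D(F,\Gamma)=o(h\theta)$. By (5.2), Lemma 5.1 applies for large $j$, whatever $M$ and $\eta>0$.

**Case $k=2$.** Let $f$ be obtained from $g$ by replacing the $j$th rounded corner with the sharp corner at $z$, and by flattening the $j$th dent. Let $F=\mathrm{Im}f$.

The slope of the sharp corner differs from that of its chord by $\pm\theta/2$. The second derivative of $\sqrt{1+x^2}$ is at most 1, so the first change adds at most $h\theta/4$ to the length. The second change saves at least
$$\tfrac13h\theta\int\Psi'^2=\tfrac{256}{315}h\theta.$$
Hence $\mathscr L(f)<\ell$. By (5.1), $J(f)\le CrV(h)=o(r\theta^2)=o(h\theta)$.

It remains to bound $D(F,\Gamma)$. The set $\Gamma\setminus F$ consists of the dent and the rounded corner.

The dent is within $h$ of a segment $S$ of length $2\sqrt h$ whose double $S'$ lies in $F$. By Lemma 4.1, it contributes at most $Ch^{3/2}$ to $\mathrm{vol}(\Gamma^t\setminus F^t)$.

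The rounded corner lies in the triangle $\triangle$ formed by its chord and $z$. The two sides through $z$ belong to $F$. If $x\in\triangle^t\setminus F^t$, the nearest point of $\triangle$ to $x$ is on neither of these sides. As the angle at $z$ is obtuse, the orthogonal projection of $x$ onto the line of the chord falls on the chord. Moreover, $\triangle$ is within $h$ of the chord, and the chord is within $h$ of $F$. So the distance from $x$ to the chord lies in $(t-h,t+h]$. Such points have volume at most $Crh\le Ch^{3/2}$.

By (4.1), with $C$ depending only on $d$,
$$D(F,\Gamma)\le CV(8)\,h^{3/2}=CV(8)\sqrt{r/\theta}\;h\theta.$$
We now fix $M$ so large that $CV(8)/\sqrt{M\omega(1)}\le c_1/2$. By (5.2), Lemma 5.1 then applies for large $j$, whatever $\eta>0$.

Finally, (5.1) holds for every $V_b$, by doubling. The size of $M$ was used only for $k=2$, and it is irrelevant if $\omega(r)/r\to\infty$, since then $r_j/\theta_j\to0$. This proves the last assertion. ∎

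## 6 Proof of Theorem 3.2

Multiplying $\omega$ by a constant, we assume $M=1$ in the definition of $\mathcal G_\omega$. Choose $\kappa\ge1$ and $r_*\le1/5$ such that $K\omega(r_*)\le1$ and
$$\omega(r)^2\le\omega(r)^k\le\kappa V(r\omega(r))\qquad(0<r\le r_*).\tag{6.1}$$
Call a closed curve *near* if Proposition 4.3 applies to it. Since $s\mapsto d(\gamma(s),\mathrm{Im}f)$ is 1-Lipschitz, every curve satisfies
$$J(f)\ge\min(m(f),\ell)\,V(m(f)/2).\tag{6.2}$$

### 6.1 Step 1: closed competitors

Let $f$ be near. By (6.1) and the definition of $\mathcal B$,
$$\sum_{j\in\mathcal B}h_j\theta_j\le\kappa\sum_{j\in\mathcal B}r_jV(h_j)\le2\kappa J(f).$$
Proposition 4.3 then gives $\ell\le\mathscr L(f)+\kappa K^2J(f)$. A closed curve that is not near either is longer than $\ell$ or, by (6.2), has $J$ bounded below. So there is $A\ge\kappa K^2$ such that
$$\ell\le\mathscr L(f)+AJ(f)\qquad\text{for all }f\in\mathcal C_2.\tag{6.3}$$
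Put $\mathcal E(f)=\mathscr L(f)-\ell+2AJ(f)$. For closed curves, $\mathcal E(f)\ge\max(AJ(f),\mathscr L(f)-\ell)$. Thus $\mathcal E$ is bounded below by a positive constant on closed curves that are not near. On near curves,
$$\sum_jh_j\theta_j+\sum_{j\in\mathcal S}h_j\le4\mathcal E(f).\tag{6.4}$$

**Lemma 6.1.** *There is $C$ such that $D(\Gamma,\mathrm{Im}f)\le C\,\mathcal E(f)$ for all $f\in\mathcal C_2$.*

*Proof.* If $f$ is not near, use $D\le V(2R)$. If $f$ is near, let $S_j$ be the tangent segment centered at $\gamma(s_j)$, of length $10r_j$. On $[s_j-10r_j,s_j+10r_j]$, the curve $\gamma$ differs from its tangent parameterization by at most $100h_j$.

By Proposition 4.3(i), $\mathrm{Im}f\setminus\Gamma\subset\bigcup_jS_j^{5Kh_j}$. Lemma 4.1 applies to $S_j$ with $E=\Gamma$, $r=5r_j$ and $h=5Kh_j$. By (4.1) and $r_j/\theta_j\le r_*/\omega(r_*)$,
$$D(\Gamma,\mathrm{Im}f)\le C_0\Big(\frac{r_*}{\omega(r_*)}V(2R)+\int_{[0,2R)}t\,\nu(dt)\Big)\sum_jh_j\theta_j,\tag{6.5}$$
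where $C_0$ depends only on $d$, $R$ and $Q$. Conclude with (6.4). ∎

### 6.2 Step 2: competitors with free endpoints

**Lemma 6.2.** *If $\mathscr L(f)\le\ell$ and $m=m(f)$ is small enough, the endpoints of $f$ are at distance at most $9m+2AJ(f)$.*

*Proof.* As $\gamma$ is bi-Lipschitz on $\mathbb T$, there is $C_\gamma$ such that the preimage under $\gamma$ of any ball of radius $\varrho$ has measure at most $C_\gamma\varrho$. Fix $w\in(0,\ell/10)$ with $AC_\gamma V(7w)\le1/2$, and assume $3m\le w$.

Parameterize $f$ at constant speed on $[0,\ell]$. By Lemma 4.2, after changing the origin and orientation of $\gamma$, we may assume that $f$ is uniformly close to $\gamma$. Then any nearest point $f(t)$ to $\gamma(s)$ has $t$ within $w$ of $s$, modulo $\ell$.

The connected arc $\gamma([-2w,2w])$ is therefore covered by the closed $m$-neighborhoods of $f([0,3w])$ and $f([\ell-3w,\ell])$, and it meets both. So there are $t_0\le3w$ and $t_1\ge\ell-3w$ with $|f(t_0)-f(t_1)|\le2m$.

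Let $f_0$ be the restriction of $f$ to $[t_0,t_1]$, closed by a segment. Let $T\le6w$ be the total length of the two discarded ends. The distance from $\gamma(s)$ to the curve can increase only if $|\gamma(s)-f(t_0)|\le T+3m$. Hence
$$AJ(f_0)\le AJ(f)+AC_\gamma(T+3m)V(T+3m)\le AJ(f)+\tfrac12(T+3m).$$
Since $\mathscr L(f_0)\le\ell-T+2m$, inequality (6.3) gives $T\le7m+2AJ(f)$. The endpoints of $f$ are within $T+2m$ of each other. ∎

**Lemma 6.3.** *If $k=1$, there is $C$ such that $D(\Gamma,\mathrm{Im}f)\le CJ(f)$ for all curves with $\mathscr L(f)\le\ell$.*

*Proof.* Write $m=m(f)$ and $J=J(f)\le\ell V(m)$. By (6.2) and $D\le V(2R)$, we may assume that $m$ is small. Close $f$ by a segment to obtain $\bar f$. By Lemma 6.2, $\bar f$ is near and $\mathcal E(\bar f)\le9m+4AJ$.

Apply Proposition 4.3 to $\bar f$. By (6.1) with $k=1$, we have $\sum_jh_j\theta_j\le\kappa\sum_jh_jV(h_j)$. We bound this sum in two parts.

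If $j\notin\mathcal S$, then $d(\gamma(s),\mathrm{Im}\bar f)\ge h_j/2$ for $|s-s_j|\le h_j/2$. By doubling,
$$\sum_{j\notin\mathcal S}h_jV(h_j)\le2C_VJ(\bar f)\le2C_VJ.$$
Next, (6.4) gives $\sum_{j\in\mathcal S}h_j\le C_1\max(m,J)$, with $C_1=36+16A$. Therefore
$$\sum_{j\in\mathcal S}h_jV(h_j)\le C_1mV(C_1m)+C_1JV(C_1J)\le C_2J,$$
by (6.2), doubling, and the boundedness of $V(C_1J)$.

Thus $\sum_jh_j\theta_j\le C_3J$. Since $D(\Gamma,\mathrm{Im}f)\le D(\Gamma,\mathrm{Im}\bar f)$, the lemma follows from (6.5). ∎

### 6.3 Step 3: rescaling a bounded distortion

**Lemma 6.4.** *If $V$ is bounded, Lemmas 6.1 and 6.3 hold for $V_b$, $b\le1$, with the same $A$ and with a constant $C$ that tends to 0 as $b\to0$.*

*Proof.* We have $V_b\ge V$, with the same $C_V$ and the same supremum. So (6.1), (6.3), (6.4) and Lemma 6.2 hold with unchanged constants, and $C_3$ can be chosen independently of $b$. If $\nu_b$ is the measure associated with $V_b$, dominated convergence gives
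$$\iota_b:=\int_{[0,2R)}t\,\nu_b(dt)\to0\qquad(b\to0).$$

Every curve satisfies $\mathrm{vol}((\mathrm{Im}f)^t)\le C_d(\mathscr L(f)+t)t^{d-1}$. Hence $D(\Gamma,\mathrm{Im}f)\le C(\mathscr L(f)+1)\iota_b$. Moreover, $\mathscr L(f)\le\ell+\mathcal E(f)$. For fixed $r_*$, this settles the curves for which we used the bound $D\le V(2R)$, since $\mathcal E$, respectively $J$, is bounded below on them.

For the other curves, (6.5) shows that it suffices to make $r_*/\omega(r_*)$ arbitrarily small while keeping (6.1) with the same $\kappa$. If $r/\omega(r)\to0$, we simply decrease $r_*$.

Otherwise, $\omega(r)\le M_0r$ for some $M_0$, and $(H_k)$ gives $V(x)\ge c_0\min(x,1)^{k/2}$ for some $c_0>0$. For $M\ge M_0$, the function $\omega_M(r)=Mr$ is also a modulus for $\gamma'$. If $r_*$ and $b$ are small enough, depending on $M$, then for $r\le r_*$,
$$V_b(Mr^2)\ge c_0\min(Mr^2/b,1)^{k/2}\ge(Mr)^k.$$
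So (6.1) holds for $\omega_M$ and $V_b$. We use Proposition 4.3 with $\omega_M$, for which $r_*/\omega_M(r_*)=1/M$. The constants $A$, $C_0$ and $C_3$ are unaffected. Let $b\to0$, then $M\to\infty$. ∎

### 6.4 Step 4: back to the sample

Let $C$ be a constant valid in Lemma 6.1 and, if $k=1$, in Lemma 6.3. Set $\kappa_1=2C$ and $\kappa_2=c/(2A\ell)$. Lemma 6.4 gives the last assertion of the theorem.

Assume (3.2), so that $c':=(1-\eta)c/\ell\ge2A\beta$ and $\eta C\le\beta/2$. Since $\Delta(f)-\Delta(g)\ge c'J(f)-\eta D(\Gamma,\mathrm{Im}f)$, we obtain
$$\Delta(f)+\beta\mathscr L(f)\ge\Delta(g)+\beta\ell+\tfrac\beta2\mathcal E(f)\qquad(f\in\mathcal C_2),$$
$$\Delta(f)\ge\Delta(g)+\tfrac{c'}2J(f)\qquad(k=1,\ \mathscr L(f)\le\ell).$$
Note that $\mathcal E(f)=0$ forces $J(f)=0$ and $\mathscr L(f)=\ell$. Also, $J(f)=0$ and $\mathscr L(f)\le\ell$ force $\mathrm{Im}f=\Gamma$, by Lemma 4.2.

Consider pairs $(f,L)$ in which $f$ is $L$-Lipschitz on $[0,1]$. The inequalities above show that $\Delta(f)+\beta L>\Delta(g)+\beta\ell$ in each of two cases:

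1. $f\in\mathcal C_2$ and $L\ne\ell$;
2. $f\in\mathcal C_k$, $L=\ell$ and $\mathrm{Im}f\ne\Gamma$.

Let $\mathcal K$ be a compact set of such pairs, for uniform convergence. By Lemma 2.1(a) and a finite covering, there is $\zeta>0$ such that, w.h.p.,
$$\Delta_n(f)+\beta L\ge\Delta(g)+\beta\ell+\zeta\tag{6.6}$$
on a fixed neighborhood of $\mathcal K$.

Such a bound also holds for all curves that miss $B(0,2R+2)$. Indeed, they satisfy $\Delta_n\ge V(R+1)-o_P(1)$ uniformly, while case 1, applied to the constant curve 0, gives $V(R)>\Delta(g)+\beta\ell$.

In the other direction, apply Lemma 2.1(b) to $g$, which is admissible for the length $a_n\lceil\ell/a_n\rceil$. Apply it also to the homothetic copy of $g$ with ratio $\min(1,L_n/\ell)$. This shows that both
$$G_n^{(2)}(\hat L_n)+\beta\hat L_n\qquad\text{and}\qquad G_n^{(k)}(L_n)+\beta L_n$$
are at most $\Delta(g)+\beta\ell+o_P(1)$. In particular, w.h.p., $\hat L_n$ is at most a constant $\Lambda$ and the corresponding principal curves meet $B(0,2R+2)$. From now on, we consider only curves meeting this ball.

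Fix $\delta>0$. The pairs with $f\in\mathcal C_2$, $L\le\Lambda$ and $|L-\ell|\ge\delta$ form a compact set. By (6.6), $|\hat L_n-\ell|<\delta$ w.h.p.

The pairs with $f\in\mathcal C_k$, $d_H(\mathrm{Im}f,\Gamma)\ge\delta$ and $L=\ell$ also form a compact set. By Ascoli's theorem, each of its neighborhoods contains all pairs that satisfy the first two conditions and have $L$ close enough to $\ell$. By (6.6), $d_H(\mathrm{Im}\hat f^{(k)}_{n,L_n},\Gamma)<\delta$ w.h.p. ∎

## A Appendix

### A.1 Proof of Lemma 2.1

Let $Y_i^n$ be the observation obtained by setting $\varepsilon_i^n=0$ in (2.1). These variables are independent and uniformly bounded.

(a) The proportion of indices with $|\varepsilon_i^n|>\delta$ tends to 0 in probability. For the other indices,
$$d(X_i^n,\mathrm{Im}\tilde f)\ge\big(d(Y_i^n,\mathrm{Im}f)-2\delta\big)_+.$$
By the law of large numbers, $\Delta_n(\tilde f)$ is thus bounded below, up to a uniform $o_P(1)$, by $\Delta(f)$ computed with $V((\cdot-2\delta)_+)$ in place of $V$. This quantity increases to $\Delta(f)$ as $\delta\downarrow0$, by left-continuity.

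(b) An index with $\chi_i=0$ contributes at most $C_V(V(\delta)+V(|\varepsilon_i^n|))$. An index with $\chi_i=1$ contributes at most $V(d(Z_i,\Gamma)+\delta)$. The function $V$ has countably many discontinuities, and the level sets of $d(\cdot,\Gamma)$ are Lebesgue-null. Hence the mean of the last term tends to $\int V(d(x,\Gamma))\,dQ(x)$ as $\delta\downarrow0$.

(c) For $\chi_i=0$, use
$$V(d(X_i^n,\mathrm{Im}f))\le C_V\big[V(d(g(U_i^n),\mathrm{Im}f))+V(|\varepsilon_i^n|)\big],$$
and apply the law of large numbers. ∎

### A.2 Proof of Lemma 4.2

Take a subsequence along which the lengths converge to a finite $L$. By Ascoli's theorem, the constant-speed parameterizations on $[0,\ell]$ have a uniform limit point $\varphi$. It is $L/\ell$-Lipschitz and its image contains $\Gamma$, so $L\ge\mathcal H^1(\Gamma)=\ell$.

Suppose now that $L=\ell$ and $g\in\mathcal G_\omega$. The image of $\varphi$ is connected, so a point outside $\Gamma$ would give it measure greater than $\ell$. Thus $\varphi=\gamma\circ\sigma$ for a continuous $\sigma:[0,\ell]\to\mathbb R$. Since $\gamma$ has unit speed, $\sigma$ is 1-Lipschitz. Its range has length at least $\ell$, which forces $\sigma(t)=s_0\pm t$. ∎

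### A.3 Proof of Proposition 3.3

(a) Let $y=\gamma(\ell)$ and $\mathbf t=\gamma'(\ell)$. For small $\varrho$, the point of $\Gamma$ nearest to any point of $B=B(y+\varrho\mathbf t,\varrho/10)$ is $y$. Let $Q$ be uniform on $B$.

Extend $g$ beyond $y$ by a segment of length $h$ in the direction $\mathbf t$, and remove a length $2h$ at the other end. The resulting curve $f$, with image $F$, is shorter than $g$. It satisfies $J(f)\le2hV(2h)=o(h)$ and $D(F,\Gamma)=0$.

For small $h$, every point of $B$ is closer to $F$ than to $\Gamma$ by at least $h/2$. So $Q(F^t\setminus\Gamma^t)\ge c_2h$ for $t\in[0.95\varrho,1.05\varrho)$, with $c_2>0$. By (4.1), $D(\Gamma,F)$ is at least a positive multiple of $h$, and Lemma 5.1 applies.

(b) By Lemma 4.2, consistency implies $\hat L_n\ge\ell-o_P(1)$. Compare the penalized criterion at $\hat L_n$ with its value for a fixed closed curve $f$. Lemma 2.1(c), followed by $\eta\to0$, gives
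$$\beta\big(\ell-\mathscr L(f)\big)\le C_VJ(f)/\ell.$$

Let $I\subset\mathbb T$ be an arc of length $r$. Let $\mathbf t$ be the mean of $\gamma'$ on $I$, and put
$$\theta^2=\frac1r\int_I|\gamma'-\mathbf t|^2=1-|\mathbf t|^2.$$
Replacing $\gamma|_I$ by its chord saves a length $r(1-|\mathbf t|)\ge r\theta^2/2$ and moves each point by at most $r\theta$. Therefore $r\theta^2\le Cr(r\theta)^p$, that is, $\theta\le C'r^{p/(2-p)}$.

By the theorem of Campanato (1963), a function whose root-mean-square oscillation on intervals of length $r$ is $O(r^\alpha)$, with $0<\alpha\le1$, agrees almost everywhere with an $\alpha$-Hölder function. Applying it to $\gamma'$ completes the proof. ∎
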